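# Itemset Publication with Local Privacy: Tight Round Bounds and Optimal Mechanisms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Analysts of set-valued data usually need the frequencies of itemsets as well as those of single items. Under local differential privacy (LDP), one round of communication attains the optimal error for single items. Protocols for itemsets use several rounds, and it has not been known how many they need. We determine the tradeoff between rounds and users. Let $N$ bound the size of a user's set, the inverse accuracy $1/\tau$, and the number of itemsets of support at least $\tau^2$. For $k\le\log N$, estimating all itemsets of at most $k$ items in $r$ rounds takes

$$N^{\Theta(1+k^{1/r}/r)}$$

users in the worst case, at constant privacy budget and up to a logarithm of the domain size. The constants in the exponent are absolute. Hence $(1+o(1))\log k/\log\log k$ rounds are necessary and sufficient for a polynomial number of users. For arbitrary data on $d$ items, we prove that publishing all supports with error $0.4$ takes $\exp(d^{\Omega(1)})$ users for every fixed number of rounds. The same bound holds for agnostically learning conjunctions.

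## 1. INTRODUCTION

A shopping basket, a browsing history and a list of installed apps are all sets of items. Much of their value lies in which items occur together, and mining such patterns was one of the first uses of local privacy [7]. Interaction is expensive in this setting, because the server must wait for many devices to report before it can ask its next question. The cost of a protocol therefore has two parts: the number of users and the number of rounds.

### 1.1 Existing Approaches

For *single items*, Wang et al. [17] proved a tight minimax bound and attained it in one round with the wheel mechanism. Their lower bound allows sequential interaction, so such interaction does not improve the rate.

For *itemsets*, one can apply the wheel mechanism once to all small subsets of a user's set, or once per level of the Apriori algorithm [1]. Levels can be merged by bounding the number of candidates with the Kruskal–Katona theorem [8]. Table 1 shows what these standard ideas give. Practical protocols first find frequent items [14] and then guess candidate itemsets from the item frequencies [18]. They have no worst-case guarantee for itemsets.

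**Table 1: Protocols for itemsets of at most $k$ items. A factor $\epsilon^{-2}\log d$ is omitted.**

| approach | rounds | users | rounds for $N^{O(1)}$ users |
|---|---|---|---|
| wheel on all subsets | $1$ | $N^{O(k)}$ | – |
| wheel on each level | $k$ | $N^{O(1)}$ | $k$ |
| wheel on merged levels | $r$ | $N^{O(k^{1/r})}$ | $O(\log k)$ |
| this work (tight) | $r$ | $N^{\Theta(1+k^{1/r}/r)}$ | $(1+o(1))\frac{\log k}{\log\log k}$ |

The closest lower bound is that of Edmonds, Nikolov and Ullman [6]. For arbitrary data and small constant error, one-round protocols need $(d/k)^{\Omega(\sqrt k)}$ users. Their argument does not cover a second round. Separations between $r$ and $r+1$ rounds are known for pointer chasing, when each user reports once [10].

For the related task of agnostically learning conjunctions, exponential lower bounds are known for correlational statistical queries [9]. Diakonikolas, Kane and Ren [4] showed that general adaptive queries beat these bounds. The best lower bound they report for general queries is quasi-polynomial.

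### 1.2 Our Contributions

- We prove an $r$-round lower bound for data with few frequent itemsets (Theorem 1). Users may report in every round and keep private state.
- We give a mechanism that matches it for every $r$ (Theorem 2 and Corollary 1). It chooses how many levels to skip from the confidence of association rules, which saves a factor $r$ in the exponent.
- For arbitrary data and constant error, we prove an exponential lower bound for every fixed $r$ (Theorem 4). It exceeds every quasi-polynomial up to $\frac16\log\log d$ rounds, and it extends to agnostic learning.

Section 2 defines the problem. Section 3 proves the lower bound for sparse data, and Section 4 gives the mechanism. Section 5 treats arbitrary data, and Section 6 concludes.

## 2. PRELIMINARIES

Logarithms are to base 2 unless written $\ln$. We write $P\varphi$ for the expectation of $\varphi$ under $P$.

### 2.1 Set-valued Data

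Each of $n$ users holds a subset $\mathbf x^j$ of a domain of $d$ items. The sets are drawn independently from an unknown distribution $P$. The *support* of an itemset $S$ is $\theta(S)=\mathbb P[S\subseteq\mathbf x]$.

**Definition 1 (Sparse data).** Let $1/N\le\tau\le1/16$. The distribution $P$ is $(N,\tau)$-*sparse* if every user holds at most $N$ items and at most $N$ itemsets have support at least $\tau^2$.

For example, suppose that sets have at most $m$ items and that the $j$-th largest support is at most $(m/j)^s$, for a fixed $s>0$. Then $N$ is polynomial in $m/\tau$.

Passing to a subset cannot decrease support. In sparse data, an itemset of support at least $\tau^2$ therefore has at most $\log N$ items.

### 2.2 Local Differential Privacy

**Definition 2 ($r$-round $\epsilon$-LDP).** In each of $r$ rounds, the server broadcasts a message based on its coins and the earlier reports. Each user then sends a report based on her set, her private coins and the broadcasts so far. The protocol is $\epsilon$-LDP if, for every value of the server's coins, changing one user's set changes the probability of any set of transcripts by a factor of at most $e^\epsilon$.

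We put $\kappa=e^{2\epsilon}(e^\epsilon-1)^2$, which is $\Theta(\epsilon^2)$ for $\epsilon\le1$.

### 2.3 Support Estimation Framework

A protocol is $(k,\tau)$-*accurate* on a class of distributions if, for every $P$ in the class, its output satisfies

$$\max_{|S|\le k}|\hat\theta(S)-\theta(S)|\le\tau$$

with probability at least $2/3$. Thresholding such estimates yields the frequent itemsets. Throughout,

$$\Lambda=\log(1/\tau),\qquad L=\min\{k,\Lambda\}.$$

## 3. TIGHT MINIMAX LOWER BOUNDS

We hide one bit $\omega$ behind $r$ keys. The server learns at most one new key per round, and it can ask about $\omega$ only when it has all of them.

### 3.1 Eliminating rounds

The first lemma applies information contraction [5] round by round. Hiding data behind a key goes back to the masked parity problem [11].

**Lemma 1.** *Let $g=(g_1,\dots,g_r)$ have independent components, and let $\omega$ be an independent fair bit. Let $P_{g,\omega}$ and $Q_1,\dots,Q_r$ be distributions on a finite set, where $Q_t$ depends only on $g_1,\dots,g_t$. Suppose that, for every $t$, every value of $\omega$ and $g_{<t}$, and every function $|\varphi|\le1$,*

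$$\mathbb E_{g_t,\dots,g_r}\,(P_{g,\omega}\varphi-Q_t\varphi)^2\le\delta^2. \tag{1}$$

*Run an $r$-round $\epsilon$-LDP protocol on $n$ samples from $P_{g,\omega}$. If $\omega$ can be guessed with probability $2/3$ from $g$ and the transcript, then $n\ge1/(18r\kappa\delta^2)$.*

*Proof.* Fix the server's coins to a value for which the guess succeeds with probability at least $2/3$. The proof has three steps.

**1. Describe the real transcript.** Given the data, the probability of the reports in rounds $1,\dots,t$ is a product with one factor per user. For continuous reports, read densities for probabilities.

Fix the reports before round $t$ and a reference input $x_0$. Let $\mu_j$ be the conditional law of user $j$'s next report $z$ when she holds $x_0$. Let $\varphi_{j,z}(x)$ be her factor at $x$ divided by her factor at $x_0$. Privacy gives $e^{-\epsilon}\le\varphi_{j,z}\le e^\epsilon$.

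When the data are i.i.d. from $P$, the reports of round $t$ are conditionally independent. User $j$'s report has $\mu_j$-density proportional to $P\varphi_{j,z}$.

**2. Define an ideal transcript.** Generate round $t$ by the same rule, with $Q_t$ in place of $P_{g,\omega}$. This process does not involve $\omega$. Its reports before round $t$ depend on $g$ only through $g_{<t}$.

**3. Compare the two.** Put $A_z=P_{g,\omega}\varphi_{j,z}$ and $B_z=Q_t\varphi_{j,z}$, and let $A,B$ be their $\mu_j$-integrals. All four are at least $e^{-\epsilon}$. Using $\ln y\le y-1$ twice, the KL divergence of the ideal report from the real one is

$$\frac1B\int B_z\ln\frac{B_z}{A_z}\,d\mu_j+\ln\frac AB\le\frac1B\int\frac{(B_z-A_z)^2}{A_z}\,d\mu_j\le e^{2\epsilon}\int(B_z-A_z)^2d\mu_j .$$

We have $|\varphi_{j,z}-1|\le e^\epsilon-1$. By Step 2 and (1), the right side has expectation at most $\kappa\delta^2$ under the ideal process. The chain rule bounds the total divergence by $nr\kappa\delta^2$ for each $\omega$.

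By Pinsker's inequality, the two real laws of $(g,\text{transcript})$ are within total variation distance $\sqrt{2nr\kappa\delta^2}$. This distance must be at least $1/3$. □

### 3.2 Hidden paths

Take a forest of $w$ trees of depth $r$, in which each node at level $t-1$ has $b_t$ children. The leaves are the items.

A uniform key $g_t\in[b_t]^w$ selects one child index at level $t$ in each tree. Together the keys trace one path per tree. Nodes on these paths are *true*, and all others are *false*. Let $T_g$ be the itemset of the $w$ true leaves.

Each node at level $t\ge1$ carries a label in a finite abelian group $Z_t$. The true labels have a joint law $\pi_\omega$ that does not depend on $g$. The false labels are uniform and independent of everything else. A user's set is a fixed function of a fresh draw of all labels, and $P_{g,\omega}$ is its law.

We require two properties of the true labels.

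- **(H1)** For $t<r$, condition on the levels before $t$. In any $D_t$ trees, the labels at level $t+1$ are jointly uniform and independent of those trees' labels at level $t$.
- **(H2)** The laws $\pi_0$ and $\pi_1$ agree on the levels before $r$. Conditioned on those levels, they also agree on the level-$r$ labels of any $D_r$ trees.

For $r=1$, the next lemma is a form of the pattern matrix method [15].

**Lemma 2.** *Assume (H1) and (H2). Put $\rho_t=w|Z_t||Z_{t+1}|/b_t$, where $|Z_{r+1}|=1$. If $\rho_t\le1/2$ and $\rho_t^{D_t+1}\le1/H$ for all $t$, then (1) holds with $\delta^2=9r^2/H$. Guessing $\omega$ therefore requires*

$$n\ge\frac{H}{162\,r^3\kappa}.$$

*Proof.* For $t<r$, obtain $Q_t$ by replacing all labels after level $t$ with fresh uniform ones. Let $Q_r=P_{g,0}$. Then

$$P_{g,\omega}-Q_t=(P_{g,\omega}-Q_r)+\sum_{u=t}^{r-1}(Q_{u+1}-Q_u).$$

By Minkowski's inequality, it suffices to show that each term, applied to $\varphi$, has mean square at most $9/H$.

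Consider $Q_{u+1}-Q_u$. Fix all keys except $g_u$. By convexity we may also fix all labels before level $u$, since their law is common to both distributions and does not involve $g_u$.

Expand the conditional density of the true labels at levels $u$ and $u+1$ in characters, as $\sum_\chi c_\chi\chi$ with $|c_\chi|\le1$. Passing to $Q_u$ keeps exactly the characters that are trivial at level $u+1$. Let $|\chi|$ be the number of trees in which $\chi$ is nontrivial. By (H1), only characters with $|\chi|>D_u$ remain in the difference.

Let $\chi^g$ be $\chi$ placed on the true nodes, and let $\hat\varphi(\chi^g)$ be the mean of $\varphi\chi^g$ when the unfixed labels are uniform. The character $\chi^g$ determines both $\chi$ and the entries of $g_u$ in the trees where $\chi$ is nontrivial. Bessel's inequality thus gives

$$\sum_\chi b_u^{|\chi|}\,\mathbb E_{g_u}|\hat\varphi(\chi^g)|^2\le1 .$$

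At most $(w|Z_u||Z_{u+1}|)^j$ characters have $|\chi|=j$. By Cauchy–Schwarz,

$$\mathbb E_{g_u}(Q_{u+1}\varphi-Q_u\varphi)^2\le\sum_{|\chi|>D_u}|c_\chi|^2b_u^{-|\chi|}\le\sum_{j>D_u}\rho_u^j\le\frac2H .$$

For $P_{g,\omega}-Q_r$, use the same argument at level $r$ with (H2). The coefficients now have modulus at most 2, which gives $8/H$. □

### 3.3 Lower bounds for sparse data

**Theorem 1.** *Let $d\ge N\ge\tau^{-18}$ and $L^{1/r}\ge768\,r$. Every $r$-round $\epsilon$-LDP protocol that is $(k,\tau)$-accurate on $(N,\tau)$-sparse data has*

$$n\ge\frac1\kappa\,N^{L^{1/r}/(768\,r)} .$$

*Proof.* The proof has four steps.

**1. Construct the distributions.** Put

$$G=\Big\lfloor\Big(\frac L{4r^2}\Big)^{1/r}\Big\rfloor,\qquad w=G^r,\qquad\lambda=\Big\lfloor\frac\Lambda{2rw}\Big\rfloor,\qquad a=\Big\lfloor\frac{\log N}{3\Lambda}\Big\rfloor .$$

Since $(4r^2)^{1/r}\le4$, we have $G\ge L^{1/r}/8\ge2$. Moreover,

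$$w\le\frac L{4r^2},\qquad\lambda\ge2r,\qquad\frac\Lambda{4r}\le\lambda w\le\frac\Lambda{2r},\qquad a\ge6 .$$

Let $q_t=2^{\lambda G^{r-t+1}}$ and $b_t=q_t^a$. Then $q_t\ge\max\{w,16\}$ and $q_t^{G^{t-1}}=2^{\lambda w}$.

Labels at level $t$ lie in the field $\mathbb F_{q_t}$. Independently for each level, the true labels are the values at $w$ fixed distinct points of a uniform polynomial of degree less than $G^{t-1}$. Any $G^{t-1}$ of them are jointly uniform.

Each leaf carries one more bit, so $Z_r=\mathbb F_{q_r}\times\mathbb F_2$. The true bits are independent of the field labels and uniform subject to having parity $\omega$. Thus (H1) holds with $D_t=G^t$, and (H2) holds with $D_r=G^r-1$.

A user holds a leaf exactly when every label on its path, including the extra bit, is zero.

**2. Separate the supports.** If $\omega=1$, then $\theta(T_g)=0$. If $\omega=0$, then

$$\theta(T_g)=2^{-r\lambda w-(w-1)}\ge2\tau^{3/4}>2\tau .$$

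As $|T_g|=w\le k$, an accurate protocol reveals $\omega$ to anyone who knows $g$.

**3. Check sparsity.** The number of leaves is $w\prod_tb_t\le w\,2^{2a\lambda w}\le\tau^{-a-1}\le N$.

Give each false node at level $t$ the weight $q_t^{-(a+1)}$. False labels are independent and uniform. Hence $\theta(S)^{a+1}$ is at most the product of the weights of the false nodes on the paths to $S$.

Fix a false node at level $t$. Let $Y_t$ be the sum of these products, taken within its subtree, over all nonempty sets of leaves of that subtree. Then

$$Y_r=q_r^{-(a+1)},\qquad Y_t\le q_t^{-(a+1)}(1+Y_{t+1})^{b_{t+1}} .$$

Downward induction gives $Y_t\le e\,q_t^{-(a+1)}\le1/b_t$. At most $wb_t$ maximal false subtrees are rooted at level $t$, and there are $w$ true leaves. Therefore

$$\sum_S\theta(S)^{a+1}\le2^w\prod_t(1+Y_t)^{wb_t}\le2^we^{rw}\le1/\tau .$$

So at most $\tau^{-(2a+3)}\le N$ itemsets have support at least $\tau^2$.

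**4. Apply Lemma 2.** We have $w|Z_t||Z_{t+1}|\le q_t^3$, so $\rho_t\le q_t^{-a/2}$. As $D_t+1\ge G^t$ and $a\Lambda\ge\frac16\log N$,

$$\rho_t^{D_t+1}\le2^{-a\lambda wG/2}\le N^{-G/(48r)}\le N^{-L^{1/r}/(384r)} .$$

Finally, $4r^2\le\Lambda$ gives $162r^3\le N\le N^{L^{1/r}/(768r)}$, and the bound follows. □

## 4. SPARSE DATA

The matching mechanism uses a fresh group of users in each round. The users run the wheel mechanism of [17]. The new part is the server's choice of candidates.

In this section $\epsilon\le1$. We assume $k\le\log N$, since longer itemsets can be estimated by zero.

### 4.1 User-side randomization

The server announces a family $\mathcal C$ of candidates, of which each user's set contains at most $B$.

A fresh public random hash function gives each candidate an independent uniform arc of length $p=1/(2B)$ on a circle of length 1. The arcs of the candidates contained in the user's set cover a region of length $l\le1/2$. With $\Omega=(e^\epsilon+1)/2$, she reports a point $z$ whose density is

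$$\frac{e^\epsilon}\Omega\ \text{ on that region},\qquad\frac{\Omega-le^\epsilon}{(1-l)\Omega}\ \text{ elsewhere}.$$

**Lemma 3.** *This report is $\epsilon$-LDP. For $\alpha\le1$, the reports of $O(B\alpha^{-2}\epsilon^{-2}\log(2|\mathcal C|/\beta))$ users determine all candidate supports within $\alpha$, with probability $1-\beta$.*

*Proof.* Both densities lie in $[1/\Omega,e^\epsilon/\Omega]$, which gives privacy. The point lands in the arc of $S$ with probability $pe^\epsilon/\Omega$ if $S\subseteq\mathbf x$, and with probability $p$ otherwise. Hence

$$\frac{\mathbf 1[z\in\text{arc of }S]-p}{pe^\epsilon/\Omega-p}$$

has mean $\theta(S)$, variance $O(B/\epsilon^2)$ and absolute value $O(B/\epsilon)$. Apply Bernstein's inequality and a union bound. □

### 4.2 Server-side support estimation

Put $\alpha=\tau/(12k)$, and let $C$ be the least even integer with $C\ge\max\{4,\,32k^{1/r}/r\}$. The server keeps a list $\mathcal A$ of accepted itemsets with their estimates.

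For $S\in\mathcal A$ and positive integers $\ell,h$ with $h\ell\le k$, define a family $\mathcal W(S,\ell,h)$ of $\ell$-item sets. For $h=1$, it consists of the $\ell$-item members of $\mathcal A$. For $h\ge2$, it consists of those $W$ for which

$$S\cup W\in\mathcal A\quad\text{and}\quad\hat\theta(S\cup W)+\alpha\ge\tau^{1/(2h)}\big(\hat\theta(S)-\alpha\big). \tag{2}$$

A large $h$ means that the rule "$S$ implies $W$" has high confidence.

**Algorithm 1: Itemset Support Estimation**

1. Start with $\mathcal A$ empty. In round 1, the candidates are all itemsets of at most $C$ items.
2. In each later round, $U$ is a candidate if, for some $(S,\ell,h)$, we have $\ell\le|U|\le\min\{k,Ch\ell\}$ and every $\ell$-item subset of $U$ lies in $\mathcal W(S,\ell,h)$. Abort if there are more than $N^{3C+8}$ candidates.
3. In every round, estimate the candidates within $\alpha$ by Lemma 3, with $B=N^{3C+8}$. Add those with $\hat\theta\ge\tau-\alpha$ to $\mathcal A$.
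4. After round $r$, output the estimates on $\mathcal A$ and zero elsewhere.

The value of $B$ is also valid in round 1, where a user's set contains at most $(N+1)^C$ candidates.

### 4.3 Optimal utility guarantees

In the next two lemmas, the data are sparse and all estimates are within $\alpha$. Every accepted set then has support at least $5\tau/6$, so $|\mathcal A|\le N$. Every candidate of support at least $\tau$ is accepted.

We first show that rules of high confidence are rare.

**Lemma 4.** *Algorithm 1 does not abort.*

*Proof.* Fix a nonempty family $\mathcal W=\mathcal W(S,\ell,h)$. We claim that

$$|\mathcal W|\le N^{3/h}(eh)^\ell . \tag{3}$$

This is clear for $h=1$. For $h\ge2$, both supports in (2) are at least $5\tau/6=10k\alpha$. Hence every $W\in\mathcal W$ satisfies

$$\frac{\theta(S\cup W)}{\theta(S)}\ge\tau^{1/(2h)}\Big(1-\frac2{5k}\Big).$$

Draw $W_1,\dots,W_h$ independently and uniformly from $\mathcal W$. Let $y(\mathbf x)$ be the fraction of members of $\mathcal W$ contained in $\mathbf x$. By Jensen's inequality,

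$$\mathbb E\,\theta(W_1\cup\dots\cup W_h)=\mathbb E\,y(\mathbf x)^h\ge\theta(S)\,\mathbb E[y(\mathbf x)\mid S\subseteq\mathbf x]^h\ge\frac{5\tau}6\cdot\frac{3\sqrt\tau}5\ge2\tau^2 .$$

So for at least a $\tau^2$ fraction of the tuples, the union has support at least $\tau^2$. There are at most $N$ such unions, and each comes from at most $\binom{h\ell}\ell^h$ tuples. Thus $\tau^2|\mathcal W|^h\le N(eh)^{h\ell}$. As $\tau\ge1/N$, this proves (3).

We now use Lovász's form of the Kruskal–Katona theorem [13]: a family of $\binom vu$ sets of size $u$, with real $v\ge u$, has at least $\binom v\ell$ subsets of size $\ell\le u$. Apply it to the candidates of size $u$ generated by $\mathcal W$, if there are any. Then $(v/\ell)^\ell\le|\mathcal W|$, so $v\le eh\ell N^{3/(h\ell)}$. Since $u\le Ch\ell$ and $h\ell\le\log N$,

$$\binom vu\le N^{3C}\frac{(eh\ell)^u}{u!}\le N^{3C}e^{eh\ell}\le N^{3C+4}.$$

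There are at most $Nk^3\le N^4$ choices of $(S,\ell,h,u)$. □

We next show that every frequent itemset supplies rules of high confidence in most rounds.

**Lemma 5.** *Every $T$ with $|T|\le k$ and $\theta(T)\ge\tau$ is accepted by round $r$.*

*Proof.* Let $f(j)$ be the maximum of $\log(1/\theta(S))$ over $S\subseteq T$ with $|S|\le j$. This function is nondecreasing, with values in $[0,\Lambda]$.

We define even integers $K_t$ such that all subsets of $T$ with at most $K_t$ items are accepted by round $t$. Take $K_1=C$. If some $K_t\ge k$ with $t\le r$, we are done.

Otherwise put $\ell=K_t/2$ and $\Delta_t=f(2\ell)-f(\ell)$, and let $S$ attain $f(\ell)$. For every $\ell$-item set $W\subseteq T$, the set $S\cup W$ is accepted and

$$\theta(S\cup W)\ge2^{-\Delta_t}\theta(S).$$

Let $h_t$ be the largest integer $h\le k/\ell$ such that $h=1$ or $\Delta_t\le\Lambda/(2h)$. All these sets $W$ lie in $\mathcal W(S,\ell,h_t)$. We may therefore take

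$$K_{t+1}=\tfrac C2\,h_tK_t\ge2K_t .$$

Suppose that $K_r<k$. For $t<r$ we have $h_t<\lfloor k/\ell\rfloor$, since equality would give $K_{t+1}\ge k$. Maximality then gives

$$\Delta_t>\frac\Lambda{2(h_t+1)}\ge\frac\Lambda{4h_t}.$$

The intervals $[K_t/2,K_t]$ have disjoint interiors, so $\sum_{t<r}\Delta_t\le\Lambda$. Hence $\sum_{t<r}1/h_t\le4$. By the inequality of arithmetic and geometric means, with $0^0=1$,

$$K_r=C\Big(\frac C2\Big)^{r-1}\prod_{t<r}h_t\ge C^r\Big(\frac{r-1}8\Big)^{r-1}\ge\Big(\frac{Cr}{32}\Big)^r\ge k .$$

This is a contradiction. □

**Theorem 2.** *There is an $r$-round $\epsilon$-LDP protocol with*

$$n\le N^{O(1+k^{1/r}/r)}\,\frac{\log(2d/\beta)}{\epsilon^2}$$

*users that, on $(N,\tau)$-sparse data, estimates all itemsets of at most $k$ items within $\tau$ with probability $1-\beta$. Each user reports once.*

*Proof.* We may assume $r\le k$, as the exponent is already constant at $r=k$. Run Algorithm 1 with failure probability $\beta/r$ per round. Lemma 3 gives privacy and the number of users. Accepted sets have error at most $\alpha$. By Lemmas 4 and 5, all other sets of at most $k$ items have support below $\tau$. □

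**Corollary 1 (Tight tradeoff).** *Let $N$ be large, $d=N$, $\epsilon=1$ and $k\le\log N$. In the worst case over $\tau$, the optimal number of users for $(k,\tau)$-accuracy on $(N,\tau)$-sparse data in $r$ rounds is $N^{\Theta(1+k^{1/r}/r)}$.*

*Proof.* Theorem 2 is the upper bound. For the lower bound take $\tau=N^{-1/18}$, so that $L\ge k/18$. If $L^{1/r}\ge768r$, use Theorem 1. Otherwise $k^{1/r}/r=O(1)$. In that case it suffices that $\Omega(1/\tau)$ users are needed to tell an item of support $3\tau$ from one of support zero. □

The threshold for the number of rounds is sharp as $k$ grows. The exponent is bounded when $r\ge\log k/(\log\log k-\log\log\log k)$. It is $\Omega((\log k)^\gamma)$ when $r\le(1-\gamma)\log k/\log\log k$, for any fixed $\gamma\in(0,1)$.

One may weaken Definition 1 by counting only itemsets of support at least $\tau/2$. Theorem 1 still applies, since the class grows. For the upper bound, use only $h=1$. Then Lemma 4 needs only $|\mathcal A|\le N$, and $K_r\ge(C/2)^r$, so $C=O(k^{1/r})$ suffices. The exponent thus remains $\Theta(k^{1/r})$ for each fixed $r$.

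When $k$ is much larger than $\Lambda$, polynomial approximation in the manner of [16] saves further rounds. This explains the appearance of $L$ in Theorem 1.

**Theorem 3.** *For $k\ge4$, $(k,\tau)$-accuracy on sparse data is achievable with $N^{O(1)}\epsilon^{-2}\log(2d)$ users and $O(\log L/\log\log L+\log\log k)$ rounds.*

*Proof.* The AND of $s$ bits is approximated pointwise within $\eta\le1/3$ by a multilinear polynomial of degree $O(\sqrt{s\log(1/\eta)})$ [3]. Choose an integer $K=O(\Lambda)$ so that degree $\sqrt{Ks}$ suffices for $\eta=\tau/8$. By Möbius inversion, the coefficients have absolute sum at most $2\cdot3^s$.

First run Algorithm 1 for length $\min\{k,2K\}$ with constant $C$. This takes $O(\log L/\log\log L)$ rounds.

Now suppose that $\mathcal A$ contains every set of support at least $\tau$ with at most $uK$ items. In one round, re-estimate all members of $\mathcal A$ within $\tau/(16\cdot3^k)$. This takes polynomially many users, as $3^k\le N^2$.

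Consider any $T$ with at most $\min\{k,u^2K\}$ items whose subsets of at most $uK$ items all lie in $\mathcal A$. The polynomial estimates $\theta(T)$ within $\tau/4$. Accept $T$ if the estimate is at least $3\tau/4$. Accepted sets have support at least $\tau/2$, so $|\mathcal A|\le N$ still holds. Each round thus replaces $u$ by $u^2$, starting from $u=2$. □

## 5. ARBITRARY DATA

We now drop sparsity and allow constant error. The construction of Section 3.3 does not apply, because its supports are small. We need laws that satisfy (H1) and (H2) while separating $\theta(T_g)$ by a constant.

### 5.1 Hiding a random subset

For any polynomial $\psi$ of degree less than $s$ and any $M>0$, Lagrange interpolation gives

$$\psi(0)=\sum_{i=1}^s\lambda_i\psi(Mi^2),\qquad|\lambda_i|=\frac{2(s!)^2}{(s-i)!\,(s+i)!}\le2 . \tag{4}$$

A law is *exchangeable* if it is invariant under permutations of the coordinates. The next fact is known [12, 2], and we prove it to fix the constants.

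**Lemma 6.** *There are exchangeable laws $\mu_0,\mu_1$ on subsets of $[40D^2]$ that agree on every $D$ coordinates, with $\mu_0(\emptyset)\ge0.9$ and $\mu_1(\emptyset)=0$.*

*Proof.* For $\psi$ of degree at most $D$, apply (4) to $(\psi(y)-\psi(1))/(y-1)$ with $s=D$ and $M=40$. This gives

$$\psi(0)-\psi(1)+\sum_{i=1}^Dc_i\big(\psi(40i^2)-\psi(1)\big)=0,\qquad\sum_i|c_i|\le\sum_i\frac2{40i^2-1}\le\frac19 .$$

The left side defines a signed measure of total mass zero. Normalize its positive and negative parts, and use them as the size distributions of $\mu_0$ and $\mu_1$. The probability of a pattern on $D$ coordinates is a polynomial of degree at most $D$ in the size, so the two laws agree on it. □

Call $B$ a *thinning* of $A$ if it keeps each element independently with probability $1/2$. The main step shows that a small perturbation makes any exchangeable subset look locally like a thinning.

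**Lemma 7.** *Let $0<\eta<1$ and $J\ge\max\{D,12/\eta\}$, and let $\mu$ be an exchangeable law on subsets of $[J]$. Let $\sigma$ be the law of $(A,B)$, where $A$ is a uniform $J$-element subset of $[J^{17}]$ and $B\subseteq A$ is drawn from $\mu$. There is an exchangeable law $\gamma$ on pairs $B\subseteq A\subseteq[J^{17}]$ such that, under $(1-\eta)\sigma+\eta\gamma$ restricted to any $D$ coordinates, $B$ is a thinning of $A$. The same $\gamma$ works for all $\mu$ with the same $D$-coordinate marginals.*

*Proof.* The proof has three steps.

**1. Pass to the dual problem.** Let $Rf(A,B)$ be the mean of $f(A,B')$ over a thinning $B'$ of $A$. Let $V$ be the span of the functions $f-Rf$, where $f$ depends on at most $D$ coordinates. We need $(1-\eta)\sigma v+\eta\gamma v=0$ for all $v\in V$. This condition involves only the $D$-coordinate marginals of $\mu$, and it is preserved when $\gamma$ is symmetrized.

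If no such $\gamma$ exists, the separating hyperplane theorem gives $v\in V$ with $(1-\eta)\sigma v+\eta\min v>0$. As $Rv=0$ and $v\ne0$, its minimum is negative. After scaling and symmetrizing,

$$v\ge-1,\qquad Rv=0,\qquad\sigma v>\eta .$$

Now $v$ is a polynomial $v(|A|,|B|)$ of total degree at most $D$. We reach a contradiction by showing that $v(J,b)\le\eta$ for every integer $0\le b\le J$.

**2. Bound the bias of a low-degree density.** Consider a symmetric probability density of degree at most $D$ with respect to the uniform law on $\{\pm1\}^a$, where $a\ge J^{14}$. Its Fourier coefficients have modulus at most 1, so it is bounded by $(a+1)^D$.

Let $\xi$ be the mean of one coordinate. Superadditivity of the KL divergence from the uniform law, together with Pinsker's inequality, gives

$$a\xi^2/2\le\mathrm{KL}\le D\ln(a+1)\le J\sqrt a .$$

Hence $|\xi|\le\sqrt2\,J^{-3}$.

**3. Extrapolate.** The function

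$$\psi(s)=\mathbb E\,v\big(J+s,\ b+\mathrm{Bin}(s,1/2)\big)$$

is a polynomial of degree at most $D$ in $s$. Take an integer $s$ with $J^{14}\le s\le J^{17}-J$, and fix $A$ of size $J+s$. Then $1+v(A,\cdot)$ is a symmetric density of degree at most $D$ on the subsets of $A$. Under it, a given pattern with $b$ ones on the first $J$ coordinates has probability $2^{-J}(1+\psi(s))$.

Reveal these coordinates one at a time. Each conditioning leaves a symmetric density of degree at most $D$, so Step 2 applies every time. It follows that

$$|\psi(s)|\le(1+\sqrt2J^{-3})^J-1\le3J^{-2}.$$

Apply (4) with $M=J^{14}$ and $D+1$ nodes. We obtain $|v(J,b)|=|\psi(0)|\le6(D+1)J^{-2}\le12/J\le\eta$. □

### 5.2 Lower bounds for arbitrary data

**Theorem 4.** *Let $d\ge(2r)^{34^r}$. Every $r$-round $\epsilon$-LDP protocol that is $(d,0.4)$-accurate on all distributions over subsets of $d$ items has*

$$n\ge\frac{2^{\,d^{1/34^r}}}{162\,r^3\kappa}.$$

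*Proof.* The proof has four steps.

**1. Apply Lemma 7 repeatedly.** Put $D=\lfloor d^{1/34^r}\rfloor\ge2r$ and $\eta=1/(10r)$. Let $J_{r-1}=40D^2$ and $J_{t-1}=J_t^{17}$. Let $\mu^{(r)}$ be the law $\mu_\omega$ of Lemma 6.

For $t=r-1,\dots,1$, apply Lemma 7 to $\mu^{(t+1)}$ with $J=J_t$. Call the correcting law $\gamma_t$ and the mixture $\nu_t$. Let $\mu^{(t)}$ be the law of $A$ under $\nu_t$. By the last sentence of Lemma 7, we can choose every $\gamma_t$, and hence every $\mu^{(t)}$ with $t<r$, not to depend on $\omega$.

**2. Construct the distributions.** Take $w=J_0$, binary labels and $b_t=8w$. The number of leaves is $w(8w)^r\le D^{22r\cdot17^{r-1}}\le D^{34^r}\le d$.

We draw a chain $[w]=A_0\supseteq A_1\supseteq\dots\supseteq A_r$, which starts out *regular*. At step $t<r$, a regular chain proceeds as follows.

- With probability $1-\eta$, it takes a uniform $J_t$-element subset $A_t\subseteq A_{t-1}$ and stays regular.
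- With probability $\eta$, it draws $(A_t,A_{t+1})$ from $\gamma_t$ inside $A_{t-1}$ and stops being regular. All later sets are successive thinnings.

A chain still regular at step $r$ draws $A_r$ from $\mu_\omega$ inside $A_{r-1}$.

The true label at level $t$ in tree $c$ is $\mathbf 1[c\in A_t]$ if $c\in A_{t-1}$, and a fresh fair bit otherwise. A user holds a leaf unless all labels on its path equal 1. Thus $T_g\subseteq\mathbf x$ exactly when $A_r=\emptyset$.

**3. Verify (H1) and (H2) with $D_t=D$.** For (H1), condition also on the choices made before step $t$. If the chain is regular, then $(A_t,A_{t+1})$ has law $\nu_t$ inside $A_{t-1}$, so $A_{t+1}$ is a thinning of $A_t$ on any $D$ trees. Otherwise $A_{t+1}$ is a thinning by construction. In both cases, the labels at level $t+1$ in those trees are uniform and independent of their labels at level $t$. This property survives averaging over the extra conditioning.

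For (H2), the bit $\omega$ enters only in the last step of a regular chain. There $\mu_0$ and $\mu_1$ agree on any $D$ trees.

**4. Apply Lemma 2.** The two values of $\theta(T_g)$ differ by at least $0.9(1-\eta)^{r-1}\ge0.81$. An estimate within $0.4$ therefore reveals $\omega$. Since $\rho_t\le1/2$, Lemma 2 applies with $H=2^{D+1}$. □

**Corollary 2 (Agnostic learning).** *Fix $r\ge2$. Suppose that an $(r-1)$-round $1$-LDP protocol on labelled sets outputs, with probability $0.9$, a classifier of error at most $0.4$ whenever some conjunction has error at most $0.1$. Then it needs $\Omega(2^{d^{1/34^r}})$ users. The classifier may be of any form.*

*Proof.* Use the distributions of Theorem 4, and let the label $y$ be a fair bit. In one case draw $\mathbf x$ from $P_{g,1-y}$. The conjunction of the items in $T_g$ then has error at most $(1-0.81)/2<0.1$. In the other case draw $\mathbf x$ from $P_{g,0}$, independently of $y$. Every classifier then has error $1/2$.

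One further round with $O(1)$ fresh users tests the classifier and distinguishes the cases. Adjoin an independent fair label to each $Q_t$. Averaging (1) over $y$ shows that it holds in both cases, so Lemma 1 applies. □

Statistical queries can be simulated under LDP with polynomial overhead and no extra rounds [11]. Theorems 1 and 4 and Corollary 2 therefore also constrain non-private algorithms that see the data only through batches of approximate counting queries. Up to a constant factor in the exponent, they bound the larger of the number of queries and the inverse tolerance.

## 6. CONCLUSION

For sparse set-valued data, $r$ rounds require and suffice with $N^{\Theta(1+k^{1/r}/r)}$ users in the worst case. The wheel mechanism attains this bound when candidates are chosen by rule confidence. Without sparsity, exponentially many users are needed for every fixed number of rounds, even at constant error.

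These results are asymptotic, and their constants have not been optimized. Three gaps remain. Under the weaker sparsity condition at $\tau/2$, the upper and lower exponents differ by a factor $r$. For a prescribed $\tau$, Theorem 3 has a term $\log\log k$ that Theorem 1 does not match. Finally, we have no upper bound matching the dependence on $r$ in Theorem 4.
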